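# Sharp rates for the empirical process of residuals from an inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residuals of the spectral cutoff estimator in regression with the Radon transform. Their weighted empirical distribution function is known to have a linear expansion with remainder $o_P(n^{-1/2})$. Under weaker assumptions we determine the size of this remainder: it obeys a Bahadur–Kiefer type law with an explicit constant. The law shows that linearization cannot give a rate better than $n^{-1/4}$ in the functional central limit theorem. For centred, equally weighted residuals and regular error densities we pass this barrier by a coupling of order statistics. The resulting Gaussian approximation has a rate that approaches $n^{-1/2}$ for smooth images, and for normal errors it is optimal up to logarithms.

## 1. Introduction

A tomographic scanner records noisy averages of an attenuation profile $g$ along chords of the unit disc (see Natterer, 1986). Data from one slice are described by the inverse regression model
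$$Y_k=\mathcal Rg(z_k)+\varepsilon_k,\qquad k=1,\dots,n. \tag{1.1}$$
Here $\mathcal Rg(s,\phi)$ is the mean of $g$ over the chord with distance $s\in[0,1]$ from the origin and normal direction $\phi\in[0,2\pi]$. The errors are i.i.d. with mean zero, variance $\sigma^2$, distribution function $F$ and density $f$.

Inference on $F$ rests on the residuals $\hat\varepsilon_k=Y_k-\mathcal R\hat g(z_k)$. Kutta, Bissantz, Chown and Dette (2019), cited below as KBCD, take a spectral cutoff estimator $\hat g$ and quadrature weights $w_k$. Their main theorem states that
$$\mathbb D_n(x):=\sum_k w_k\big[\mathbb 1\{\hat\varepsilon_k\le x\}-\mathbb 1\{\varepsilon_k\le x\}-f(x)\varepsilon_k\big]\quad\text{satisfies}\quad\|\mathbb D_n\|_\infty=o_P(n^{-1/2}), \tag{1.2}$$
and a functional central limit theorem follows. They assume that $g$ has smoothness $v>5$, that the errors have more than three moments, and that $f$ is Hölder with exponent $\zeta>4/(v-1)$.

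Expansions like (1.2) were obtained for direct regression by Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010). Convolution models are treated by Bissantz, Chown and Dette (2016) and Chown, Bissantz and Dette (2018). For linear models with many parameters, Portnoy (1986) and Mammen (1996) found a bias that matters once the dimension reaches $\sqrt n$; see also Chen and Lockhart (2001). These results work at the scale $n^{-1/2}$. Finer results are classical for observed samples (Kiefer, 1970; Komlós, Major and Tusnády, 1975; Stute, 1982), and Burke et al. (1979) give strong approximations when finitely many parameters are estimated. For nonparametric regression, direct or inverse, we know of no result that gives the exact size of the remainder or the optimal rate of Gaussian approximation.

We address both questions in model (1.1). The estimator of KBCD is used unchanged, and the residuals come from the same data as the fit. The dependence between fit and errors is the main difficulty. For the remainder, we remove it by conditioning on everything except the positions of the errors inside short windows. For the Gaussian approximation, we write the law of the residuals as a mixture of complex product measures. We then combine a variant of the permutation bound of Han and Niles-Weed (2024) with the Brascamp–Lieb inequality, applied to characteristic functions as in Ball (1989).

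Section 2 recalls the design and the estimator, and Section 3 states the results. They are proved in Appendix A, with auxiliary material in Appendix B.

## 2. Estimation in the Radon regression model

### 2.1. The Radon transform

Put $\rho(s)=\sqrt{1-s^2}$ and $d\lambda=2\pi^{-2}\rho(s)\,ds\,d\phi$. For $m\ge0$ and $l\in\{-m,-m+2,\dots,m\}$ let $\psi_{l,m}(s,\phi)=U_m(s)e^{\mathrm il\phi}$, where $U_m$ is the Chebyshev polynomial of the second kind. These functions are orthonormal in $L^2(\lambda)$. The normalized Zernike polynomials $\varphi_{l,m}$ satisfy $\mathcal R\varphi_{l,m}=(m+1)^{-1/2}\psi_{l,m}$ (see Johnstone and Silverman, 1990).

Write $R(l,m)=\langle\mathcal Rg,\psi_{l,m}\rangle_{L^2(\lambda)}$. We assume throughout that $g$ belongs to the class $\mathfrak O(v,L)$ of real continuous functions with
$$\sum_{l,m}(m+1)^v|R(l,m)|\le L,$$
where $v>1$. Then $\mathcal Rg=\sum R(l,m)\psi_{l,m}$ everywhere (KBCD, Proposition 2.1).

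### 2.2. Design

Let $n=pq$ with $p\asymp q$. For $0\le i<q$ define $s_i$ and $\omega_i$ by
$$\int_{i/q}^{(i+1)/q}(s-s_i)\rho(s)\,ds=0,\qquad \omega_i=\frac4\pi\int_{i/q}^{(i+1)/q}\rho(s)\,ds .$$
Row $i$ of the design consists of the points $(s_i,2\pi(j+\frac12)/p)$, $0\le j<p$. If $z_k$ lies in row $i$, we put $w_k=\omega_i/p$ and $\rho_k=\rho(s_i)$. As $\rho$ is concave, $s_i$ lies in the middle third of its cell. Hence
$$w_k\asymp\rho_k/n,\qquad \rho_k\ge cn^{-1/4},\qquad\sum_k\rho_k^{-1}\le Cn,\qquad\sum_k\rho_k^{-2}\le Cn\log n. \tag{2.1}$$

### 2.3. The spectral cutoff estimator

For an integer bandwidth $t=t_n$ let
$$\hat g=\sum_{m\le t}\sum_l\sqrt{m+1}\,\hat R(l,m)\varphi_{l,m},\qquad\hat R(l,m)=\sum_kw_k\overline{\psi_{l,m}(z_k)}\,Y_k .$$
The fitted values are $HY$, where
$$H_{kj}=K_{kj}w_j,\qquad K_{kj}=\sum_{m\le t}\sum_l\psi_{l,m}(z_k)\overline{\psi_{l,m}(z_j)}\in\mathbb R.$$
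With $b=(I-H)(\mathcal Rg(z_k))_k$ we have
$$\hat\varepsilon=\varepsilon-\Delta,\qquad\Delta=H\varepsilon-b=\big(\mathcal R[\hat g-g](z_k)\big)_k .$$
The following condition is in force everywhere.

**Assumption 2.1.** For some $\gamma>0$, the sequence $\delta=\delta_n:=t_nn^{-1/2}+t_n^{-v}$ is $O(n^{-1/4-\gamma})$.

In particular $cn^{1/(4v)}\le t\le Cn^{1/4-\gamma}$. All statements refer to large $n$. Constants $c,C>0$ and order symbols are uniform in $g\in\mathfrak O(v,L)$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_F$ for the Frobenius norm.

## 3. The empirical process of residuals

We first collect bounds for the fit. Let $\chi_k=\min(t+1,1/\rho_k)$.

**Lemma 3.1.**

(a) $|b_k|\le C\delta/\rho_k$ and $|b|_\infty\le Cn^{-c}$.

(b) $\sum_jw_jK_{kj}^2=(1+o(1))K_{kk}\le Ct^2\chi_k^2$. Moreover $\sum_jH_{kj}^2\le Ct^2\chi_k^2/n$ and $|H_{kj}|\le Ct^2\chi_k/n$.

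(c) $\mathbb E|\sum_kw_k\hat\varepsilon_k|\le Ct^2n^{-1}\log n$.

(d) $\operatorname{tr}H\sim t^2/2$, $\|H\|_{op}^2\le Ct$ and $\sum_k|(HH^\top)_{kk}-H_{kk}|=o(t^2)$.

Our first theorem identifies the remainder in (1.2).

**Theorem 3.2.** Let $f$ be Hölder continuous with exponent $\zeta\in(0,1]$. Suppose that $\mathbb E|\varepsilon_1|^\kappa<\infty$ and $t^2\log n\le n^{1-2/\kappa}$ for some $\kappa>2$. Then
$$\|\mathbb D_n\|_\infty=\Big(2\|f\|_\infty\log(1/\delta)\sum_kw_k^2|\Delta_k|\Big)^{1/2}+o_P\Big(\sqrt{\tfrac{\delta\log n}{n}}\Big)+O_P\big(\delta^{1+\zeta}\log^4n\big),$$
and the first term on the right is $O_P(\sqrt{\delta\log n/n})$.

Consider the bandwidth $t\asymp(n/\log n)^{1/(2v+6)}$ of KBCD. Theorem 3.2 gives (1.2), with a polynomially smaller remainder, whenever $\zeta>3/v$ and $\kappa>2+2/(v+2)$. It therefore contains their theorem.

For $t\asymp n^{1/(2v+2)}$ it suffices that $\zeta>1/v$ and $\kappa>2+2/v$. This condition on $\zeta$ is the analogue of the one in Müller, Schick and Wefelmeyer (2009). If moreover $v(2\zeta-1)>2$, the remainder is $O_P(n^{-(3v+2)/(4v+4)}\sqrt{\log n})$. In the same range, slight undersmoothing gives an exact limit.

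**Corollary 3.3.** In Theorem 3.2 suppose also that $t^{v+1}/\sqrt n\to\infty$ and $n\delta^{1+2\zeta}\log^8n\to0$. Then
$$\frac{n^{3/4}\,\|\mathbb D_n\|_\infty}{\sqrt{t\log(n/t^2)}}\ \xrightarrow{\ P\ }\ \Big(\frac{16\sqrt2}{\pi^3}\,\sigma\|f\|_\infty\int_0^1(1-s^2)^{3/4}ds\Big)^{1/2}.$$

Thus $\sqrt n\,\|\mathbb D_n\|_\infty$ is of larger order than $n^{-1/4}$, even for $g=0$ and normal errors. To obtain a faster Gaussian approximation we compare the residuals with a different i.i.d. sample. This needs more regularity of $f$.

**Assumption 3.4.** The errors have an exponential moment. The density $f$ is positive and absolutely continuous, with $\int(1+x^2)f'^2/f<\infty$. For some $\xi\in(0,1]$ and all small $|d|$,
$$\int\frac{(f(x+d)-f(x)-df'(x))^2}{f(x)}\,dx\le C|d|^{2+2\xi}.$$

Normal and logistic errors satisfy this with $\xi=1$, and Laplace errors with $\xi=1/2$. Put
$$\beta_n=\sqrt n\,\delta^{1+\xi}\log n .$$
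Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ be the centring projection, and let $x_{(k)}$ denote the $k$th smallest coordinate of a vector $x$.

**Proposition 3.5.** Let Assumption 3.4 hold and fix $\alpha\ge1$. On an extension of the probability space there are i.i.d. variables $\varepsilon_1^*,\dots,\varepsilon_n^*$ with law $F$ such that
$$\mathbb P\Big(\max_k\big|(\Pi\hat\varepsilon)_{(k)}-(\Pi\varepsilon^*)_{(k)}\big|>n^{-\alpha}\Big)\le C_\alpha\beta_n .$$

Let $\tilde F_n(x)=n^{-1}\sum_k\mathbb 1\{(\Pi\hat\varepsilon)_k\le x\}$ and $A(x)=\mathbb E[\varepsilon_1\mathbb 1\{\varepsilon_1\le x\}]$. Let $G$ be the continuous centred Gaussian process with covariance
$$F(x\wedge y)-F(x)F(y)+f(x)A(y)+f(y)A(x)+\sigma^2f(x)f(y).$$
The weighted process of KBCD has this limiting covariance multiplied by $\lim n\sum_k w_k^2=32/(3\pi^2)>1$. (Their arXiv version prints a different factor.) Equal weights therefore also reduce the variance.

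**Theorem 3.6.** Under Assumption 3.4 there are copies $G_n$ of $G$, on an extension of the probability space, such that
$$\mathbb P\big(\|\sqrt n(\tilde F_n-F)-G_n\|_\infty>C\beta_n\big)\le C\beta_n .$$

For $\xi=1$ and $t\asymp n^{1/(2v+2)}$ the rate is $\beta_n\asymp n^{-1/2+1/(v+1)}\log n$. This is faster than $n^{-1/4}$ for every $v>3$. The next result shows that for normal errors only logarithmic factors can be improved, at every bandwidth allowed by Assumption 2.1.

**Proposition 3.7.** Let the errors be standard normal. Suppose that for every $g\in\mathfrak O(v,L)$ some copy $G_n$ of $G$ satisfies $\mathbb P(\|\sqrt n(\tilde F_n-F)-G_n\|_\infty>\beta)\le\beta$. Then $\beta\ge c\sqrt n\,\delta^2/\log n$.

*Remark.* The proof of Theorem 3.6 uses the invariance of $\tilde F_n$ under permutations of the residuals. It does not apply to the weighted process, for which the optimal rate of Gaussian approximation remains open.

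## Appendix A. Proofs of the main results

### A.1. Proof of Theorem 3.2

Put $\ell=\log n$, $B=n^{1/\kappa}$ and $r_n=\sqrt{\delta/n}+\delta^{1+\zeta}\ell^4$. By assumption $Bt\sqrt\ell\le\sqrt n$. The event $\Omega=\{|\varepsilon|_\infty\le B\}$ has probability tending to one. A statement holds *with high probability* (w.h.p.) if the part of $\Omega$ on which it fails has probability $O(n^{-5})$.

We use three preliminary facts. First, by Bernstein's inequality, independent variables $0\le X_k\le C/n$ satisfy
$$\sum_k X_k\le2\sum_k\mathbb EX_k+C\ell/n\quad\text{w.h.p.} \tag{A.1}$$

Second, let $\varepsilon_j^B=\varepsilon_j\mathbb 1\{|\varepsilon_j|\le B\}$, so that $|\mathbb E\varepsilon_j^B|\le Cn^{-1/2}$. By Lemma 3.1 and Bernstein's inequality, outside an event of probability $O(n^{-5})$,
$$|b_k|+\Big|\sum_{j\ne k}H_{kj}\varepsilon_j^B\Big|+|H_{kk}\varepsilon_k^B|\le C\delta\sqrt\ell/\rho_k\quad\text{for all }k. \tag{A.2}$$
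Hence $|\Delta_k|$ obeys the same bound w.h.p. Also $\mathbb E|\Delta_k|\le C\delta/\rho_k$.

Third, $f\ge f(y)/2$ within distance $cf(y)^{1/\zeta}$ of $y$. Therefore $f$ is bounded and
$$f(y)\le C|y|^{-\kappa\zeta/(1+\zeta)}. \tag{A.3}$$

For a set $\mathcal A$ of indices define
$$M_{\mathcal A}(x)=\sum_{k\in\mathcal A}w_k\big[\mathbb 1\{\varepsilon_k\le x+\Delta_k\}-\mathbb 1\{\varepsilon_k\le x\}-f(x)\Delta_k\big],\qquad\Theta_{\mathcal A}=\sum_{k\in\mathcal A}w_k^2|\Delta_k|.$$
By (2.1), $\mathbb E\Theta_{\mathcal A}\le C(\delta/n)\max_{k\in\mathcal A}\rho_k$. This proves the last assertion of the theorem.

Let $\eta_k=\delta\ell^2/\rho_k$, and note that $\max_k\eta_k=o(1/\ell)$. Let $\mathcal X\subset\mathbb R$ be a finite set such that, for each $k\in\mathcal A$, the *windows* $[x-\eta_k,x+\eta_k]$, $x\in\mathcal X$, are disjoint. Define a $\sigma$-field $\mathcal G$ as follows. If $k\in\mathcal A$ and $\varepsilon_k$ falls in one of its windows, $\mathcal G$ records only which window this is. All other errors are recorded exactly.

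**Lemma A.1.** There are variables $N_x$, $x\in\mathcal X$, with the following properties. Given $\mathcal G$, they are independent, and each is a sum of independent centred terms bounded by $C/n$. With $\varsigma_x^2=\operatorname{Var}(N_x\mid\mathcal G)$, for each $x\in\mathcal X$ we have w.h.p.
$$\sup_{0\le y\le\delta/\ell}|M_{\mathcal A}(x+y)-N_x|\le Cr_n,\qquad|\varsigma_x^2-f(x)\Theta_{\mathcal A}|\le\frac{C\delta}{n\ell}.$$
The constants do not depend on $\mathcal A$, $\mathcal X$ or $x$.

*Proof. Step 1: the fit is almost $\mathcal G$-measurable.* Let $\Delta^\circ=\mathbb E[\Delta\mid\mathcal G]$. The variables $\varepsilon_j-\mathbb E[\varepsilon_j\mid\mathcal G]$ are independent, centred and bounded by $2\eta_j$. By Hoeffding's inequality, w.h.p. for all $k$,
$$|\Delta_k-\Delta_k^\circ|\le e_k:=n^{-1}+C\Big(\ell\sum_jH_{kj}^2\eta_j^2\Big)^{1/2}.$$
Lemma 3.1(b) gives $e_k=o(\delta/\rho_k)$. Together with Jensen's inequality and (2.1) it also gives
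$$\sum_kw_ke_k\le n^{-1}+C\Big(\ell\sum_jw_j^2\eta_j^2K_{jj}\Big)^{1/2}\le C\delta^2\ell^3 .$$

*Step 2: uniform positions.* Independently for each $k\in\mathcal A$, construct $u_k$ uniform on $[-\eta_k,\eta_k]$ and independent of $\mathcal G$. Given that $\varepsilon_k$ lies in the window around some $x\in\mathcal X$, let $u_k$ be maximally coupled with $\varepsilon_k-x$.

Now fix $x$, and let sums over $k$ run over $\mathcal A$. Put
$$I_k=\mathbb 1\{|\varepsilon_k-x|\le\eta_k\},\qquad Z_k=\frac{I_k-\mathbb EI_k}{2\eta_k},\qquad J(d)=\sum_kw_kI_k\Big[\mathbb 1\{u_k\le d_k\}-\frac{d_k}{2\eta_k}\Big].$$
Define $N_x=J(\Delta^\circ)-J(0)$ if $|\Delta_k^\circ|\le\eta_k/2$ for all $k$, which holds w.h.p., and $N_x=0$ otherwise. Different $x$ involve disjoint sets of indices, so the $N_x$ have the stated conditional structure.

Hölder continuity gives $\mathbb P(I_k=1,\ \varepsilon_k\ne x+u_k)\le C\eta_k^{1+\zeta}$. Since $\sum w_k\eta_k^{1+\zeta}\le Cr_n$, (A.1) shows that such indices have total weight $O(r_n)$ w.h.p. For $0\le y\le\delta/\ell$ we also have $I_k/(2\eta_k)-f(x+y)=Z_k+O(\eta_k^\zeta)$. By (A.2), errors outside their window do not contribute to the differences of indicators. Hence, w.h.p. and uniformly in $y$,
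$$M_{\mathcal A}(x+y)=J(\Delta+y\mathbf 1)-J(y\mathbf 1)+\sum_kw_kZ_k\Delta_k+O(r_n). \tag{A.4}$$

*Step 3: oscillation of $J$.* By (A.1), w.h.p.
$$\sum_kw_kI_ke_k/\eta_k\le C\delta^2\ell^3,\qquad\sum_kw_kI_k\delta/\eta_k\le C\delta. \tag{A.5}$$
Let $(d,d^\circ)$ be $(\Delta,\Delta^\circ)$ or $(0,0)$, and round $y$ down to $y'\in n^{-1}\mathbb Z$. By monotonicity and (A.5), $J(d+y\mathbf 1)$ lies between the two values $J(d^\circ+y'\mathbf 1\pm2e)$, up to $O(\delta^2\ell^3)$.

Given $\mathcal G$, the differences $J(d^\circ+y'\mathbf 1\pm2e)-J(d^\circ)$ are centred sums of independent terms bounded by $C/n$. By (A.5) their variance is at most $C\delta/(n\ell)$. Bernstein's inequality and a union bound over $y'$ show that they are $O(\sqrt{\delta/n})$ w.h.p. So the first two terms on the right of (A.4) add up to $N_x+O(r_n)$.

*Step 4: the bilinear term.* For a fixed vector $d$ with $|d_k|\le C\delta\sqrt\ell/\rho_k$, Bernstein's inequality gives, for all $a>0$,
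$$\mathbb P\Big(\Big|\sum_kw_kZ_kd_k\Big|>C\sqrt{\frac{a\delta}{n\ell}}+\frac{Ca}n\Big)\le2e^{-a}. \tag{A.6}$$
With $a=5\ell$ this bounds $\sum w_kZ_kb_k$ by $Cr_n$.

The decoupling inequality of de la Peña and Montgomery-Smith (1995) states that, for an independent copy $\varepsilon'$ of $\varepsilon$ and a universal constant $C$,
$$\mathbb P\Big(\Big|\sum_{k\ne j}h_{kj}(\varepsilon_k,\varepsilon_j)\Big|>a\Big)\le C\,\mathbb P\Big(C\Big|\sum_{k\ne j}h_{kj}(\varepsilon_k,\varepsilon'_j)\Big|>a\Big).$$
Apply (A.2) to $\varepsilon'$, and then (A.6) given $\varepsilon'$. This shows that $\sum_{k\ne j}w_kZ_kH_{kj}\varepsilon_j^B=O(r_n)$ w.h.p.

The diagonal terms $w_kH_{kk}|Z_k\varepsilon_k^B|$ are at most $C/n$. By (A.3), $|y|f(y)\le CB^{1-\zeta}$ for $|y|\le B$. Their expectations therefore sum to at most $CB^{1-\zeta}t^2/n\le C\delta^{1+\zeta}$, and (A.1) applies. This proves the first bound of the lemma.

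*Step 5: the variance.* W.h.p., $\varsigma_x^2=\sum w_k^2I_k\pi_k(1-\pi_k)$ with $\pi_k=|\Delta_k^\circ|/(2\eta_k)\le C\ell^{-3/2}$. By (A.5) and Step 2,
$$\sum_kw_k^2I_k\pi_k=f(x)\Theta_{\mathcal A}+\sum_kw_k^2Z_k|\Delta_k|+O(r_n/n).$$
The vector $\Delta$ lies in a fixed affine space of dimension $O(t^2)$. The part of that space allowed by (A.2) has an $n^{-3}$-net in $|\cdot|_\infty$ with at most $\exp(Ct^2\ell)$ points. For each point $d'$ of the net, use (A.6) with $d_k=nw_k|d_k'|$ and with $a$ a large multiple of $t^2\ell$. This gives $\sum w_k^2Z_k|\Delta_k|=O(\delta^{3/2}/n)$ w.h.p. Since $\Theta_{\mathcal A}\le C\delta\sqrt\ell/n$ w.h.p. and $r_n=o(\delta/\ell)$, the second bound follows. ∎

*Upper bound.* Fix $\tau\in(0,1)$ and $\mathcal A$. Apply Lemma A.1 with $\mathcal X=\{x\}$, separately for each $x\in(\delta/\ell)\mathbb Z$ with $|x|\le B+2$. There are at most $n^2$ such points. As $n\delta/\ell\to\infty$, Bernstein's inequality gives
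$$\mathbb P\Big(N_x^2>2(1+2\tau)(\varsigma_x^2+\tau\delta/n)\log(1/\delta)\Big)\le2\delta^{1+3\tau/2}.$$
The sum of these probabilities over the grid points with $|x|\le\delta^{-\tau}$ tends to zero.

At the remaining grid points $f(x)=o(1)$, so $\varsigma_x^2=o_P(\delta/n)$ uniformly. There it suffices that $|N_x|\le C(\varsigma_x\sqrt\ell+\ell/n)$ w.h.p. For $|x|>B+1$ the indicators cancel w.h.p., and $f(x)\le C\delta^\zeta$ by (A.3), so $M_{\mathcal A}(x)=O(r_n)$. Since $\tau$ is arbitrary,
$$\|M_{\mathcal A}\|_\infty\le\big(2\|f\|_\infty\Theta_{\mathcal A}\log(1/\delta)\big)^{1/2}+o_P\big(\sqrt{\delta\ell/n}\big)+O_P(r_n). \tag{A.7}$$

*Lower bound.* Take $\mathcal A=\{k:\rho_k\ge1/\ell\}$. Let $\mathcal X$ be a grid of spacing $3\delta\ell^3$ within distance $1/\ell$ of a mode of $f$. The windows are disjoint, $|\mathcal X|\asymp1/(\delta\ell^4)$, and $\varsigma_x^2=\|f\|_\infty\Theta_{\mathcal A}+o_P(\delta/n)$ uniformly on $\mathcal X$.

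We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). It concerns a sum, of variance $\varsigma^2$, of independent centred terms bounded by $a$. Such a sum exceeds $y\varsigma$ with probability at least $e^{-(1+\tau)y^2/2}$, provided $1/y$ and $ya/\varsigma$ are small enough in terms of $\tau$. On the $\mathcal G$-measurable event $\{\min_x\varsigma_x^2\ge\tau\delta/n\}$ we obtain
$$\mathbb P\Big(N_x>\varsigma_x\sqrt{2(1-\tau)\log(1/\delta)}\ \Big|\ \mathcal G\Big)\ge\delta^{1-\tau^2}.$$
By conditional independence, at least one of these events occurs with conditional probability tending to one. If instead $\min_x\varsigma_x^2<\tau\delta/n$, the leading term of (A.7) is at most $(C\sqrt\tau+o_P(1))\sqrt{\delta\ell/n}$. As $\tau$ is arbitrary, (A.7) holds with equality for this $\mathcal A$.

Finally $\Theta_{\mathcal A^c}=o_P(\delta/n)$, so $M_{\mathcal A^c}$ is negligible by (A.7). The identity
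$$\mathbb D_n=M_{\mathcal A}+M_{\mathcal A^c}-f\sum_kw_k\hat\varepsilon_k$$
and Lemma 3.1(c) complete the proof. ∎

### A.2. Proof of Corollary 3.3

Here $\delta\sim t/\sqrt n$, and the last term in Theorem 3.2 is negligible. By (B.3) below, $\sum w_k^2|b_k|=o(\delta/n)$. It remains to find the limit of $n\sum w_k^2|X_k|$, where $X=\sqrt n\,H\varepsilon/t$.

Indices with $\rho_k<\tau$ contribute $O(\tau)$ in expectation. For the others, the formula $U_m(\cos\vartheta)=\sin((m+1)\vartheta)/\sin\vartheta$ gives, uniformly,
$$K_{kk}\sim\frac{t^2}{4\rho_k^2},\qquad w_k\sim\frac{4\rho_k}{\pi n}.$$
By Lemma 3.1(d), all but $o(n)$ of them satisfy $\operatorname{Var}X_k=\sigma^2/(\pi\rho_k)+o(1)$. The same lemma gives $\|HH^\top\|_F^2\le Ct^3$, so all but $o(n^2)$ pairs have covariance $o(1)$.

The coefficients $\sqrt nH_{kj}/t$ tend to zero uniformly. By Lindeberg's theorem, these pairs are therefore asymptotically independent and normal. Truncate $|X_k|$, apply Chebyshev's inequality, and remove the truncation using the bounded second moments. Letting $\tau\to0$ gives
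$$n\sum_kw_k^2|X_k|\xrightarrow{P}\frac{16}{\pi^2}\int_0^1\rho^2\,\frac{\sqrt2\,\sigma}{\pi\sqrt\rho}\,ds .$$
Since $2\log(1/\delta)\sim\log(n/t^2)$, the claim follows. ∎

### A.3. Proof of Proposition 3.5

We may assume $\sigma=1$. Let $\mathcal V\subset\mathbb R^n$ consist of the vectors $(w_kQ(z_k))_k$, where $Q$ is a real function in the span of the $\psi_{l,m}$ with $1\le m\le t$. Let $V$ be an $n\times D$ matrix whose columns form an orthonormal basis of $\mathcal V$, so that $D\le2t^2$. Put $h_k=(VV^\top)_{kk}$. The next two lemmas are proved in Appendix B.

**Lemma A.2.** We have $\max_k h_k\le n^{-1/4}$ and $\sum_k h_k^2\le Ct^4n^{-1}\log n$. Every $a\in\mathcal V$ satisfies $|\mathbf 1^\top a|\le t|a|$. If $a\in\mathcal V$, $\mu\in\mathbb R$ and $|a-\mu\mathbf 1|_\infty>2a_0>0$, then $|a_k-\mu|>a_0$ for at least $n^{1/4}$ indices $k$.

**Lemma A.3.** Let $\nu$ be a probability measure, and let $r_k=c_k+e_k\in L^2(\nu;\mathbb C)$ with $c_k=\int r_k\,d\nu$. Suppose that $c_k=1$ outside a set $S$ of indices, that $|c_k|\le1$ on $S$, and that
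$$\Lambda:=n^{-1/2}\Big(\Big\|\sum_{k\notin S}e_k\Big\|+\Big(\sum_{k\notin S}\|e_k\|^2\Big)^{1/2}+\sum_{k\in S}\|e_k\|\Big)\le\frac1{11}.$$
Then every symmetric complex function $\Phi$ with $|\Phi|\le1$ satisfies
$$\Big|\int\Phi(x)\prod_kr_k(x_k)\,d\nu^n-\prod_kc_k\int\Phi\,d\nu^n\Big|\le11\Lambda .$$

*Step 1: reduction.* The rows of $H'=H-\mathbf 1w^\top$ lie in $\mathcal V$. Therefore
$$\Pi\hat\varepsilon=\Pi\big(\varepsilon-d(V^\top\varepsilon)\big),\qquad d(\tau):=\Pi(H'V\tau-b),\quad\tau\in\mathbb R^D.$$
By Lemma 3.1 and (2.1), $\|H'\|_F^2+|b|^2\le Cn\delta^2\log n$.

Let $Z$ be a standard normal vector in $\mathbb R^D$, independent of $\varepsilon$. Put
$$\eta=n^{-\alpha-1},\qquad T=V^\top\varepsilon+\eta Z,\qquad X=\varepsilon-d(T).$$
Markov's inequality gives $\mathbb P(|\Pi X-\Pi\hat\varepsilon|_\infty>n^{-\alpha})\le C/n$, and sorting is a contraction for $|\cdot|_\infty$. It is thus enough to show that the ordered versions of $X$ and $\varepsilon$ have total variation distance $O(\beta_n)$. A maximal coupling followed by a random permutation then produces $\varepsilon^*$.

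Choose $B=C\log n$ so that $\mathbb E[\varepsilon_1^4\mathbb 1\{|\varepsilon_1|>B-1\}]\le n^{-3}$. Let $\nu$ be the law $F$ conditioned on $[-B,B]$. Write $\theta=V\tau$, $d=d(\tau)$ and
$$\Gamma(\tau)=n^{-1/2}\Big(t^2\log n+|\tau|^2+\sum_k|d_k|^{1+\xi}\Big).$$
For a small constant $c_*$, fixed in Step 5, let
$$\mathcal T=\Big\{\tau:\ |\theta|_\infty\le1/B,\quad|d|_\infty\le1/B,\quad\sum_k\theta_k^4\le1,\quad\Gamma(\tau)\le c_*\Big\}.$$
Since $\sum|d_k|^{1+\xi}\le n(|d|^2/n)^{(1+\xi)/2}$, Jensen's inequality gives
$$\mathbb E\Gamma(T)\le C\beta_n,\qquad\mathbb E\Gamma(Z)^2\le C\beta_n^2. \tag{A.8}$$

For each $r\ge2$ and each vector $a$ we have $\mathbb E|a^\top\varepsilon|^r\le C_r|a|^r$. The squared row norms of $V$ and $H'$ are $O(n^{-c})$, and so is $|b|_\infty$. Hence $T$ violates the first two conditions of $\mathcal T$ with probability $O(1/n)$. It violates the third with probability $O(\sum h_k^2)$. With (A.8), this gives $\mathbb P(T\notin\mathcal T)\le C\beta_n$.

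After subtracting a constant from a symmetric test function and restricting it to $[-B,B]^n$, it remains to prove
$$\big|\mathbb E[\Phi(X)\mathbb 1\{T\in\mathcal T\}]\big|\le C\beta_n \tag{A.9}$$
for symmetric $\Phi$ that vanish outside $[-B,B]^n$ and satisfy $|\Phi|\le1$ and $\int\Phi\,d\nu^n=0$.

*Step 2: a mixture of product measures.* For $\tau\in\mathcal T$ define probability densities on $[-B,B]$ by
$$p_k(x)=m_k^{-1}f(x+d_k)e^{\theta_k(x+d_k)},$$
and let $\sigma_k^2$ be their variances. With $\mu_3=\mathbb E\varepsilon_1^3$, Taylor expansion gives
$$\log m_k=\tfrac12\theta_k^2+\tfrac16\mu_3\theta_k^3+O(\theta_k^4+n^{-3}),\qquad\sigma_k^2=1+\mu_3\theta_k+O(\theta_k^2+n^{-3}). \tag{A.10}$$
For any $\tau$, the density of $\eta Z$ at $y$ equals
$$(2\pi)^{-D}\int_{\mathbb R^D}\exp\big(z^\top y+\eta^2z^\top z/2\big)\,du,\qquad z=\tau+\mathrm iu .$$
Insert $y=V^\top\varepsilon-\tau$, and use Fubini's theorem and (A.10). The left side of (A.9) is then at most
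$$C(2\pi)^{-D}\int_{\mathcal T}e^{-|\tau|^2/2+\mu_3\sum\theta_k^3/6}\int|I_\tau(Vu)|\,e^{-\eta^2|u|^2/2}\,du\,d\tau, \tag{A.11}$$
where $I_\tau(a)=\int\Phi(x)e^{\mathrm ia^\top x}\prod_kp_k(x_k)\,dx$. In Steps 3–5 we show that
$$\int|I_\tau(Vu)|e^{-\eta^2|u|^2/2}du\le C\,\Gamma(\tau)E_\tau,\qquad E_\tau:=(2\pi)^{D/2}\exp\Big(\Big|\mu_3\sum_kh_k\theta_k\Big|\Big). \tag{A.12}$$

*Step 3: a sharp integral bound.* The $p_k$ have uniformly bounded fourth moments and are uniformly bounded below on $[-1,1]$. So there is a constant $C_0$ such that, for small $a_0\le1/10$ with $C_0a_0^2\le1/8$ and some $c_0>0$, their characteristic functions satisfy
$$\tfrac12\le|\hat p_k(y)|\le e^{-\sigma_k^2y^2/2+C_0y^4}\quad(|y|\le a_0),\qquad|\hat p_k(y)|\le e^{-2c_0}\quad(|y|>a_0).$$
Let $g_k(y)$ equal the first upper bound for $|y|\le a_0$, and $e^{-c_0}$ otherwise.

The Brascamp–Lieb inequality, in the form of Ball (1989), states that for functions $0\le\phi_k\le1$,
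$$\int\prod_k\phi_k((Vu)_k)\,du\le\prod_{k:\,h_k>0}\Big(h_k^{-1/2}\int\phi_k^{1/h_k}\Big)^{h_k}.$$
Take $\phi_k(y)=g_k(y-\mu)e^{-\eta^2y^2/4}$. The $k$th bracket is at most
$$\int e^{-\sigma_k^2y^2/2}\big(1+C_0h_ky^4e^{y^2/8}\big)dy+C\eta^{-1}e^{-c_0/h_k}\le\frac{\sqrt{2\pi}}{\sigma_k}(1+Ch_k),$$
because $h_k\le n^{-1/4}$. We have $\sum h_k=D$, while $\sum h_k^2$ and $\sum h_k\theta_k^2$ are bounded. By (A.10), for every $\mu\in\mathbb R$,
$$\int\prod_kg_k((Vu)_k-\mu)\,e^{-\eta^2|u|^2/4}du\le CE_\tau. \tag{A.13}$$

*Step 4: widely spread frequencies.* Let $a=Vu$, and write $[y]$ for $y$ clipped to $[-a_0,a_0]$. Call $a$ *flat* if $|a|_\infty\le5a_0$, and in that case put $\mu=0$. Otherwise choose $\mu\in n^{-1}\mathbb Z$ with
$$\Big|\sum_k[a_k-\mu]\Big|\le1,\qquad|\mu|\le|u|+1.$$
This is possible because the sum is $n$-Lipschitz in $\mu$ and has a zero between $\min a_k$ and $\max a_k$. Put
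$$y_k=a_k-\mu,\qquad N=\sum_k[y_k]^2,\qquad S=\{k:|y_k|>a_0\}.$$

Suppose that $N>C_1t^2\log n$, where $C_1$ is a large constant. Then $\sum_{k,j}\min((a_k-a_j)^2,1)\ge nN$. For flat $a$ this follows from $|\mathbf 1^\top a|\le t|a|$. Otherwise it follows from $\sum_{k,j}([y_k]-[y_j])^2\ge2nN-2$. Averaging over random matchings, we find disjoint pairs $\{k,j\}$ over which $\min((a_k-a_j)^2,1)$ sums to at least $N/2$.

As $\Phi$ is symmetric, we may symmetrize $p_k(x)p_j(x')e^{\mathrm i(a_kx+a_jx')}$ in $(x,x')$ for each pair. Since $p_k(x)p_j(x')\ge c$ on $[-1,1]^2$, the result has $L^1$ norm at most
$$1-c\iint_{[-1,1]^2}\Big(1-\Big|\cos\tfrac{(a_k-a_j)(x-x')}2\Big|\Big)dx\,dx'\le1-c'\min\big((a_k-a_j)^2,1\big).$$
Thus $|I_\tau(a)|\le e^{-c'N/2}$. These frequencies contribute at most $(2\pi)^{D/2}\eta^{-D}n^{-c'C_1t^2/2}$ to (A.12). For large $C_1$ this is at most $E_\tau/n\le\Gamma(\tau)E_\tau$.

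*Step 5: the remaining frequencies.* Let $N\le C_1t^2\log n$. Define $r_k$ by
$$r_k\,d\nu=\frac{p_k(x)e^{\mathrm iy_kx}}{\hat p_k(y_k)}\,dx\quad(k\notin S),\qquad r_k\,d\nu=e^{2c_0}p_k(x)e^{\mathrm iy_kx}\,dx\quad(k\in S).$$
All $r_k$ are bounded in $L^2(\nu)$, and their integrals are as required in Lemma A.3.

For $k\notin S$ put $\upsilon_k=\theta_k+\mathrm iy_k$. Since $|\theta_kx|\le1$ on $[-B,B]$, Assumption 3.4 gives
$$\Big\|\frac{f(x+d_k)}{f(x)}e^{\upsilon_kx}-1-d_k\frac{f'}f(x)-\upsilon_kx\Big\|_{L^2(\nu)}\le C\big(|d_k|^{1+\xi}+|\upsilon_k|^2\big).$$
After normalization, the same expansion holds for $r_k$, with $f'/f$ and $x$ centred under $\nu$.

The linear terms nearly cancel in the sum over $k\notin S$. Indeed $\sum_k d_k=0$, $|\sum_k\theta_k|\le t|\tau|$ and $|S|\le CN$. For flat $a$ we have $|a|^2\le25N$, so $|\sum_{k\notin S}y_k|\le t|a|+5a_0|S|\le C(t^2+N)$. For other $a$, this sum is at most $1+a_0|S|$ by the choice of $\mu$. Hence the quantity in Lemma A.3 satisfies $\Lambda\le C\Gamma(\tau)$, with $C$ not depending on $c_*$. Fix $c_*$ so that $\Lambda\le1/11$.

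Apply Lemma A.3 to the symmetric function $\Phi(x)e^{\mathrm i\mu\sum x_k}$. If $a$ is flat, then $\mu=0$ and $\int\Phi\,d\nu^n=0$, so
$$|I_\tau(a)|\le C\Gamma(\tau)\prod_kg_k(a_k).$$
By (A.13), flat frequencies contribute at most $C\Gamma(\tau)E_\tau$.

If $a$ is not flat, its mean is $o(|a|_\infty)$, and so $|a-\mu\mathbf 1|_\infty\ge\frac25|a|_\infty>2a_0$. Then $|S|\ge n^{1/4}$ by Lemma A.2, and
$$|I_\tau(a)|\le2e^{-c_0n^{1/4}}\prod_kg_k(a_k-\mu).$$
Use $e^{-\eta^2|u|^2/4}\le e^{-\eta^2(|\mu|-1)_+^2/4}$, apply (A.13) for each $\mu$, and sum over $\mu\in n^{-1}\mathbb Z$. The total is at most $Cn\eta^{-1}e^{-c_0n^{1/4}}E_\tau\le E_\tau/n$. This proves (A.12).

*Step 6: conclusion.* With $\theta=VZ$, the expression (A.11) is at most
$$C\,\mathbb E\Big[\mathbb 1\{Z\in\mathcal T\}\,\Gamma(Z)\exp\Big(C\Big|\sum_k\theta_k^3\Big|+C\Big|\sum_kh_k\theta_k\Big|\Big)\Big].$$
The variable $\sum h_k\theta_k$ is centred normal with bounded variance. The map $\tau\mapsto\sum(V\tau)_k^3$ is odd and 3-Lipschitz on the symmetric convex set $\{\sum(V\tau)_k^4\le1\}$. It therefore has an odd 3-Lipschitz extension to $\mathbb R^D$. By Gaussian concentration, this extension has bounded exponential moments. The Cauchy–Schwarz inequality and (A.8) now give (A.9). ∎

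### A.4. Proof of Theorem 3.6

Let $\sigma=1$. Assumption 3.4 implies that $f$ and $xf(x)$ are bounded, so $F$ and $A$ are Lipschitz. Every bound below holds outside an event of probability $O(\beta_n)$.

Apply Proposition 3.5 with $\alpha=3$. Let $F_n^*$ and $\bar\varepsilon^*$ be the empirical distribution function and the mean of $\varepsilon^*$. All spacings of $\varepsilon^*$ exceed $2n^{-3}$, so
$$\|\tilde F_n-F_n^*(\cdot+\bar\varepsilon^*)\|_\infty\le1/n.$$
By Komlós, Major and Tusnády (1975), there is a Brownian bridge $\mathbb B$ such that, with probability $1-O(1/n)$,
$$\|\sqrt n(F_n^*-F)-\mathbb B\circ F\|_\infty\le Cn^{-1/2}\log n .$$

The variable $N=-\int\mathbb B(F(x))\,dx$ is standard normal. Put $h=N/\sqrt n$. Integrating the last bound over $|x|\le C\log n$, and using the exponential tails outside this range, gives $|\bar\varepsilon^*-h|\le Cn^{-1}\log^2n$. Assumption 3.4 and the Cauchy–Schwarz inequality give $|F(x+d)-F(x)-df(x)|\le C|d|^{1+\xi}$. With the modulus of continuity of $\mathbb B$ we obtain, uniformly in $x$,
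$$\sqrt n(\tilde F_n(x)-F(x))=\mathbb B(F(x+h))+f(x)N+O(\beta_n). \tag{A.14}$$

It remains to remove the shift $h$. The process $\mathbb B\circ F-AN$ is independent of $N$. Comparing covariances, we can represent it as
$$x\mapsto\int\phi_x\sqrt f\,dW,\qquad\phi_x(y)=\mathbb 1\{y\le x\}-F(x)-A(x)y,$$
with a white noise $W$ independent of $N$. The translate $W^h=W(\cdot+h)$ is again a white noise independent of $N$. Thus
$$G_n(x)=\int\phi_x\sqrt f\,dW^h+(A(x)+f(x))N$$
is a copy of $G$. The main term of (A.14) differs from it by
$$(A(x+h)-A(x))N+\int\Big[\phi_{x+h}(y+h)\sqrt{f(y+h)}-\phi_x(y)\sqrt{f(y)}\Big]dW^h(y).$$

Both $\sqrt f$ and $y\sqrt{f(y)}$ have square integrable derivatives. Given $N$, the last integral is therefore a time-changed Brownian motion of total variance $O(h^2)$, plus four bounded functions of $x$ multiplied by normal variables of variance $O(h^2)$. The whole difference is $O(|h|\sqrt{\log n})=O(\beta_n)$. ∎

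### A.5. Proof of Proposition 3.7

We consider the two profiles given by $g=0$ and by $\mathcal Rg=L(t+2)^{-v}\operatorname{Re}\psi_{t+1,t+1}$. By orthogonality in the angle, both satisfy $b=(\mathcal Rg(z_k))_k$, $\Pi b=b$ and $H^\top b=0$. For the second, (2.1) and (B.1) give $cnt^{-2v}\le|b|^2=o(\sqrt n)$.

Let
$$S=\frac{|\Pi\hat\varepsilon|^2-n}{\sqrt n}=-2\int x\sqrt n(\tilde F_n-F)(x)\,dx,\qquad S_0=\frac{|\varepsilon|^2-n}{\sqrt n}.$$
With probability $1-O(1/n)$, the range $|x|>4\sqrt{\log n}$ contributes $O(1/n)$ to the integral. Since $G$ and $-G$ have the same law, the hypothesis implies
$$|\mathbb E\sin S|\le C(\beta\log n+1/n). \tag{A.15}$$

On the other hand,
$$\sqrt n(S-S_0)=\varepsilon^\top M\varepsilon+2b^\top\varepsilon+|b|^2,\qquad M=(I-H)^\top\Pi(I-H)-I.$$
Lemma 3.1(d) gives $\operatorname{tr}M\sim-t^2/2$ and $\|M\|_F^2=O(t^3)$. The characteristic function of the $\chi^2$ law gives $\mathbb E\sin S_0=O(n^{-1/2})$ and $\mathbb E\cos S_0\to e^{-1}$. Expanding the sine at $S_0$ with a quadratic remainder, we find
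$$\sqrt n\,\mathbb E\sin S=e^{-1}\big(|b|^2-t^2/2\big)+o\big(|b|^2+t^2\big).$$
For at least one of the two profiles, this has modulus at least $cn\delta^2$. Now compare with (A.15). ∎

## Appendix B. Auxiliary results

### B.1. Proof of Lemma 3.1

Let $G_{mm'}=\sum_i\omega_iU_m(s_i)U_{m'}(s_i)$. We first show that, for $m'\le m$ of equal parity and $M=m+1$,
$$|G_{mm'}-\mathbb 1\{m=m'\}|\le C\log n\,\min\Big(\frac Mq,\ \frac{(m'+1)M^2}{q^2}\Big). \tag{B.1}$$

For $j\le2$ we have $|U_m^{(j)}|\le C\min(M,1/\rho)(M/\rho)^j$. Where $\rho\le1/M$, this follows from Markov's polynomial inequality and $|U_m|\le M$. Elsewhere it follows by differentiating $\sin(M\vartheta)/\sin\vartheta$, with $s=\cos\vartheta$.

The quadrature rule is exact for linear functions on each cell. Its error for $U_mU_{m'}$ on cell $i$ is therefore at most
$$\frac Cq\min\Big(m'+1,\frac1{\rho(s_i)}\Big)\min\Big(1,\frac{M^2}{q^2\rho(s_i)^2}\Big).$$
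On all cells but the last, this uses $\rho\asymp\rho(s_i)$. On the last cell, integrate $|U_mU_{m'}|\rho$ directly if $M>\sqrt q$, and use $|(U_mU_{m'})''|\le C(m'+1)M^5$ otherwise. Bound $\min(1,x^2)$ by $x$ or by $x^2$ and sum over $i$ with (2.1). This gives (B.1).

(a) The vector $H\psi_{l,m}$ vanishes unless $l\equiv l'\pmod p$ for some $|l'|\le t$. In that case it equals $\pm\sum_{m'}G_{mm'}\psi_{l',m'}$, where $m'$ runs over the admissible values up to $t$. If $l'\ne l$, then $m\ge cq$, and $|G_{mm'}|\le C\le Cm/q$ by (2.1). Together with (B.1), this gives in all cases
$$\sum_{m'}|G_{mm'}-\mathbb 1\{m=m'\}|\le\begin{cases}C(m+1)t^3n^{-1}\log n,&m\le t,\\ Cm/t,&m>t.\end{cases} \tag{B.2}$$
Multiply by $|R(l,m)|$ and sum, using $|\psi_{l,m}(z_k)|\le\min(m+1,1/\rho_k)$. We obtain
$$|b_k|\le C\rho_k^{-1}\big(t^{-v}+t^3n^{-1}\log n\big),\qquad|b|_\infty\le C\big(t^{1-v}+t^4n^{-1}\log n\big). \tag{B.3}$$
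Since $t^3n^{-1}\log n=o(t/\sqrt n)$, this proves (a).

(b) Consider the Gram matrix of the $\psi_{l,m}$, $m\le t$, with respect to the weights $w_k$. It is block diagonal in $l$, and by (B.2) it equals $I+o(1)$ in operator norm. This gives the first identity. The other bounds follow from $|K_{kj}|\le Ct^2\chi_k\chi_j$ and (2.1).

(c) We have $\sum w_k\hat\varepsilon_k=-\sum_mG_{0m}\hat R(0,m)$, where the sum is over even $m\in[2,t]$. By (B.1), $|G_{0m}|\le Ct^2n^{-1}\log n$. By (B.2), $\sum_m|\mathbb E\hat R(0,m)|\le C$. Finally $\operatorname{Var}\hat R(0,m)\le C/n$.

(d) The trace of $H$ is that of the Gram matrix, so $\operatorname{tr}H\sim t^2/2$. The discrete Fourier transform in the angle splits $H$ into blocks. The nonzero ones are
$$H_l=\big(K_l(s_i,s_j)\,\omega_j\big)_{i,j},\qquad K_l(s,s')=\sum_mU_m(s)U_m(s'),\qquad|l|\le t,$$
where $m=|l|,|l|+2,\ldots$ runs up to $t$.

Write $s_i=\cos\vartheta_i$. Summing geometric series gives, for $i\neq j$,
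$$|K_l(s_i,s_j)|\le\frac{C}{\rho(s_i)\rho(s_j)|\vartheta_i-\vartheta_j|}.$$
Also $|\omega_i-\omega_j|\le C|\vartheta_i-\vartheta_j|/q$. Indeed, $\pi q\omega_i/4$ is a value of $\sin\vartheta$ on cell $i$, and the nodes lie in the middle thirds of their cells. By (2.1), $\|H_l-H_l^\top\|_F^2\le C\log^2n$. Hence
$$\|H_l\|_F^2=\operatorname{tr}H_l^2+\tfrac12\|H_l-H_l^\top\|_F^2\le Ct,$$
which bounds $\|H\|_{op}^2$. Moreover
$$\sum_k|(HH^\top)_{kk}-(H^2)_{kk}|\le\|H\|_F\|H-H^\top\|_F=o(t^2),$$
and $(H^2)_{kk}=(1+o(1))H_{kk}$ by (b). ∎

### B.2. Proof of Lemma A.2

Let $a=(w_kQ(z_k))_k$ with $Q=\sum_{|l|\le t}Q_l(s)e^{\mathrm il\phi}$. Then $P=\rho^2\sum_l|Q_l|^2$ is an even nonnegative polynomial of degree at most $2t+2$. Integrals below are over $[0,1]$.

The inequalities of Markov and Bernstein, applied to a primitive of $P$ on $[-1,1]$, give $P\le Ct\min(t,1/\rho)\int P$. Hence $\int P/\rho\le Ct\log n\int P$. Bernstein's $L^1$ inequality for the trigonometric polynomial $P(\cos\vartheta)$ then gives $\int|P'|\le Ct^2\log n\int P=o(q)\int P$. Consequently
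$$|a|^2\asymp\frac1{nq}\sum_iP(s_i)\asymp\frac1n\int P .$$

For $z_k$ in row $i$, the Cauchy–Schwarz inequality gives $a_k^2\le Ctn^{-2}P(s_i)\le Ct^2\chi_k|a|^2/n$. Thus $h_k\le Ct^2\chi_k/n$, and the first two claims follow from (2.1).

Next, $\|Q\|_{L^2(\lambda)}^2=\frac4\pi\int P/\rho\le Cnt\log n\,|a|^2$. As $Q$ has no $\psi_{0,0}$ component, (B.1) gives
$$|\mathbf 1^\top a|\le Ct^{5/2}n^{-1}\log n\,\|Q\|_{L^2(\lambda)}\le Ct^3n^{-1/2}(\log n)^{3/2}|a|\le t|a| .$$

Finally, on each row the vector $a-\mu\mathbf 1$ samples a real trigonometric polynomial of degree at most $t$. By Bernstein's inequality, its modulus exceeds half its maximum on an open arc of length $1/t$. Such an arc contains at least $p/(2\pi t)-1\ge n^{1/4}$ design points. ∎

### B.3. Proof of Lemma A.3

The argument adapts the method of Han and Niles-Weed (2024) to complex functions whose sum need not be centred.

Let $r^{\rm sym}$ be the symmetrization of $\prod_k r_k(x_k)$. It suffices to bound its $L^2(\nu^n)$ distance from its mean $\prod_k c_k$. Let $(Z_k)$ be a circular complex Gaussian vector with $\mathbb EZ_k\overline{Z_j}=\langle e_k,e_j\rangle$. Let $E_j$ be the coefficient of $z^j$ in $\prod_k(c_k+zZ_k)$. Expanding the product and using Wick's formula gives
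$$\|r^{\rm sym}\|^2=\frac1{n!}\sum_{\pi}\prod_k\big(c_k\overline{c_{\pi(k)}}+\langle e_k,e_{\pi(k)}\rangle\big)=\sum_{j=0}^n\frac{(n-j)!}{n!}\,\mathbb E|E_j|^2,$$
where $\pi$ runs over all permutations. The term $j=0$ equals $|\prod_k c_k|^2$.

Put
$$W=\Big|\sum_{k\notin S}Z_k\Big|+\Big(\sum_{k\notin S}|Z_k|^2\Big)^{1/2}+\sum_{k\in S}|Z_k|.$$
For $k\notin S$ use $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$, and for $k\in S$ use $|c_k+x|\le e^{|x|}$. This yields
$$\Big|\prod_k(c_k+zZ_k)\Big|\le\exp\big(|z|W+|z|^2W^2/2\big).$$
Cauchy's estimate on the circle $|z|=\sqrt j/W$ gives $|E_j|^2\le(e^3W^2/j)^j$. Minkowski's inequality gives $\mathbb EW^{2j}\le(jn\Lambda^2)^j$. Since $(n-j)!/n!\le(e/n)^j$, we conclude that
$$\Big\|r^{\rm sym}-\prod_kc_k\Big\|^2\le\sum_{j\ge1}(e^4\Lambda^2)^j\le121\Lambda^2 .\qquad∎$$
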